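# Decoding heavy-tailed distribution shift from subgroup summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A source-trained predictor can be adapted to a target population that is observed only through subgroup counts and means. Standard corrections are, to first order, linear in these summaries. We show that linear corrections can be suboptimal by an unbounded factor. We use the random distribution shift model, extended so that the shift has a Gaussian part and a finite-mean jump part with Lévy tail $\bar\nu$. The data are bounded, the loss is smooth, and $K\ge2$ disjoint, nondegenerate subgroups of comparable size report the means of all variables.

In the large-sample limit with $K$ fixed, we construct an estimator that does not know the shift law and has scaled excess risk at most $C(a+c_t+J_K)$, where
$$J_K=\int_0^\infty 2x\,\bar\nu(x)\min\{1,\bar\nu(x)/K\}\,dx .$$
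Here $a$ is the Gaussian variance of the source, $c_t$ is the target sampling variance, and $C$ depends on neither $K$ nor the shift. Under a density and curvature condition, every estimator has worst-case risk at least $c(a+J_K)$. The bounds match unless target sampling noise dominates. Under the same condition, for weights with tail index $\alpha\in(1,2)$ and large enough samples, the minimax risk is of order $K^{1-2/\alpha}$, whereas linear adjustments have infinite risk and errors that do not shrink with $K$. Finally, when the shift law is fixed and $K\to\infty$ after the sample sizes, a simple nonlinear correction removes the jumps at no first-order cost and gives valid Gaussian confidence intervals.

## 1 Introduction

The population in which a predictor will be used is often documented only by a table of subgroup counts and means. Zhang and Rothenhäusler (2026) showed how such a table can improve a predictor trained on individual records from another population. Their estimator, SAGE, regresses source gradients on subgroup features and applies the fitted linear map to the differences between source and target summaries. Under a random shift model with finite-variance weights, they prove that SAGE with a suitable step-size is the best linear adjustment.

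Two questions remain. Is a linear adjustment the best use of the table? And what should be done when the shift is not approximately Gaussian? Two of their three datasets have S-shaped QQ plots, and they suggest combining random perturbations with more structured components. We show that the two questions are linked: once the shift has a concentrated component, the table contains information that no linear adjustment can use.

For an illustration, suppose that a retailer trains a demand model on one store and has item-level summaries from another. A bulk buyer at the source store repeatedly orders one item in similar quantities on similar days. This puts excess mass $w$ near an unknown point $z^*=(X^*,y^*)$, and moves the fitted parameter by about $w\psi(z^*)$, where $\psi$ is the influence function. SAGE corrects only an affine approximation to $\psi$, and $\psi$ is not affine even for least squares. However, the two stores' proportions for this item differ by about $w$, and their proportion-weighted means differ by about $wz^*$. The ratio reveals $z^*$, so we can subtract $w\psi(z^*)$ itself. We call this *decoding*.

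Each subgroup can decode one concentration of mass in this way. Our main result is that, up to constants, this describes exactly what the summaries can achieve.

**Contribution.** All results concern bounded data, smooth losses, and disjoint, nondegenerate subgroups of comparable size. The lower bounds also need a density and curvature condition. Section 2 states these conditions.

1. **The limits of linear adjustment.** Every linear adjustment retains a constant fraction of the jump variance, however many subgroups are reported (Proposition 1).
2. **An estimator that adapts to the shift law.** For every $K\ge2$, a debiased decoder has asymptotic risk at most $C(a+c_t+J_K)$ (Theorem 1). Up to constants, $J_K$ is the expected sum of squares of all jumps except the largest in each subgroup. The main difficulty is to remove the bias of a nonlinear correction without knowing the shift law. We show that the subgroup counts suffice for this.
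3. **A lower bound for all estimators.** Every estimator has worst-case asymptotic risk at least $c(a+J_K)$ (Theorem 2). This determines the minimax risk up to constants whenever $c_t\le a+J_K$, uniformly over $K$ and the shift law.
4. **Efficiency and confidence intervals.** For a fixed shift law, with $K\to\infty$ after the sample sizes, SAGE with one added term has the Gaussian error that optimally tuned SAGE would have without jumps. This gives confidence intervals even for infinite-variance weights (Theorem 3).

**Paper outline.** Section 2 describes the model and Section 3 discusses earlier work. Section 4 gives the estimators and the theorems, Section 5 works out examples, and Section 6 discusses limitations. Proofs are in the appendix.

## 2 Setting

An observation is $D=(A,Z)$. The label $A\in\{1,\dots,K\}$ gives the subgroup, and $Z=(X,y)$ lies in a closed ball $\mathcal Z\subset\mathbb R^d$ centered at the origin. Put $A_g=1\{A=g\}$ and $\xi=(1,Z^\top)^\top$, and let $\Xi$ stack the vectors $A_g\xi$. We write $Pf$ for an expectation, and $\hat E_s,\hat E_t$ for source and target sample means.

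We observe $n_s$ records from a source distribution $P_s$. From an independent i.i.d. sample of size $n_t$ from the target $P_t$, we observe only $\hat E_t\Xi$. The summary differences are
$$\Delta_g=\hat E_s[A_g\xi]-\hat E_t[A_g\xi],\qquad \Delta=(\Delta_g)_{g\le K}.$$
The first coordinate $\Delta_{g,0}$ is the difference in subgroup proportions. For a loss $\ell(\theta;z)$, let $\theta(Q)$ minimize $Q\ell(\theta;\cdot)$ over $\Theta\subset\mathbb R^p$. The goal is to estimate $\theta_t=\theta(P_t)$. The source empirical risk minimizer is $\hat\theta_{\rm init}$.

### 2.1 Random distribution shift with jumps

As in Jeong and Rothenhäusler (2025), the data space is divided into unobserved cells $I_1,\dots,I_m$ with $P_t(I_j)=1/m$, and
$$\frac{dP_s}{dP_t}=\frac{W_j}{\bar W}\ \text{ on } I_j,\qquad \bar W=\frac1m\sum_{j=1}^mW_j .$$
The weights are i.i.d. and positive with mean one. Given the weights, the source records are i.i.d.

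We allow the weight law to depend on $m$ and to have infinite variance. We assume that, for some $r_m\to\infty$ with $r_m/m\to0$,
$$E e^{itr_m(\bar W-1)}\to\exp\Big\{-\frac{\sigma^2t^2}2+\int_0^\infty(e^{itw}-1-itw)\,\nu(dw)\Big\},\qquad \int\min(w,w^2)\,\nu(dw)<\infty. \tag{1}$$
Sampling and distributional uncertainty are of the same order: $r_m^2/n_s\to c_s$ and $r_m^2/n_t\to c_t$, with $c_s,c_t\in(0,\infty)$. Put
$$a=\sigma^2+c_s,\qquad v=a+c_t,\qquad\bar\nu(x)=\nu((x,\infty)).$$
The weights of Zhang and Rothenhäusler (2026) give $r_m=\sqrt m$ and $\nu=0$.

A minimax statement requires the target to vary. Fix a reference distribution $P$. A sequence of targets and partitions, indexed by $m$, is *admissible* if $\|dP_t/dP-1\|_\infty\to0$ and
$$P_t\big(f-P_t[f\mid I_1,\dots,I_m]\big)^2\to0\quad\text{for every bounded measurable } f. \tag{2}$$
Condition (2) is the usual refinement condition of this model.

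### 2.2 Conditions and risk

Let $\pi_g=PA_g$ and $\lambda_g=K\pi_g$, and let $P_g$ be the law of $Z$ in subgroup $g$.

**(A1)** $P$ is nonatomic. For a known $\Lambda\ge1$ and all $g$, we have $\lambda_g\in[1/\Lambda,\Lambda]$ and $\operatorname{Var}_{P_g}(Z)\succeq I/\Lambda$.

**(A2)** $\Theta$ is compact and $\ell$ is infinitely differentiable near $\Theta\times\mathcal Z$. The minimizer $\theta(P)$ is unique and interior, and the Hessian $H$ of the risk at $\theta(P)$ is positive definite.

The influence function is $\psi(z)=-H^{-1}\nabla_\theta\ell(\theta(P);z)$, and $P\psi=0$. The next condition is used only for lower bounds.

**(A3)** There are $c_0,c_1,\rho>0$ and a coordinate $j$ with the following property. Each $P_g$ dominates $c_0$ times the uniform law on some ball of radius $\rho$, and on that ball $|\partial_e^2\psi_j|\ge c_1$ for some unit vector $e$.

For least squares with a nonconstant covariate, (A3) holds whenever the subgroup densities are uniformly bounded below on balls of a fixed radius.

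When $K$ varies, we hold fixed the loss, $\mathcal Z$, the law of $Z$ under $P$, and the constants in (A1)–(A3). Constants $c,C>0$ depend only on these objects. In particular, they do not depend on $K,\sigma,\nu,c_s$ or $c_t$.

An *estimator* is any sequence of measurable functions of the source records and target summaries. It is not told the cells. With $\|x\|_H^2=x^\top Hx/2$, define
$$\mathcal R_T(\hat\theta)=\sup_{\rm admissible}\ \limsup_{m\to\infty}E\min\{r_m^2\|\hat\theta-\theta_t\|_H^2,\,T\},\qquad\mathcal R(\hat\theta)=\sup_T\mathcal R_T(\hat\theta).$$
If the scaled error has the same limit law along all admissible sequences, then $\mathcal R$ is the mean of the limiting scaled excess risk. This is the criterion of Zhang and Rothenhäusler (2026).

The limits involve three independent noises. Let $B_s,B_t$ be Gaussian white noises with $\operatorname{Var}B_s(f)=aPf^2$ and $\operatorname{Var}B_t(f)=c_tPf^2$. Let $N(f)$ be the compensated sum of $wf(D)$ over a Poisson process of *jumps* $(w,D)$ with intensity $\nu\otimes P$. Put $M_s=B_s+N$ and $M=M_s-B_t$.

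**Lemma 1 (Distributional limit theorem).** *Assume (1), (A1) and (A2). Along every admissible sequence, for bounded measurable vector-valued $f$,*
$$r_m(\hat E_sf-P_tf,\ \hat E_tf-P_tf)\overset d\to\big(M_s(f-Pf),\ B_t(f-Pf)\big).$$
*Moreover, $\hat\theta_{\rm init}-\theta_t=\hat E_s\psi-P_t\psi+o_p(1/r_m)$.*

## 3 Related Work

**Random distribution shift.** The model originates with Jeong and Rothenhäusler (2025), and our starting point is Zhang and Rothenhäusler (2026). Jin and Rothenhäusler (2026) combine random perturbations with a deterministic covariate shift, using individual target covariates. These papers assume finite-variance weights and obtain Gaussian limits, and their optimality results concern specified classes of estimators. We allow jumps and compare with all estimators.

**Combining summaries with individual data.** Calibration (Deville and Särndal, 1992) and entropy balancing (Hainmueller, 2012) are first-order equivalent to a linear adjustment when the discrepancy is small. Sheng et al. (2026) use target summaries under covariate shift. Hu et al. (2026) derive an efficiency bound for regular, asymptotically linear estimators based on i.i.d. records and asymptotically normal summaries. The gain studied here comes from the non-Gaussian part of the shift, which those models do not have.

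**Sparse recovery.** Recovering a single item from a bucket's count and sum is a known device in sketching, used for example in invertible Bloom lookup tables (Goodrich and Mitzenmacher, 2011). Error bounds that omit the largest entries appear in Charikar et al. (2004). The exponent $1-2/\alpha$ is that of best $K$-term approximation of heavy-tailed sequences; see Gribonval et al. (2012) on compressible distributions. Here the buckets are given, the locations are continuous, and the aim is to estimate an integral rather than to recover the items. The decoding errors must therefore cancel across buckets.

**Lévy processes and other tools.** Our limit noise is an infinitely divisible random measure (Rajput and Rosiński, 1989). We borrow jump thresholding from Mancini (2009), and estimation through empirical characteristic functions from the literature on Lévy processes (Nickl and Reiß, 2012). Predicting a sum of unobserved variables is an empirical Bayes problem of the kind studied by Zhang (2005). We also use ridge representations (Breiman, 1993; Klusowski and Barron, 2018), medians of independent estimates (Nemirovsky and Yudin, 1983), the flat-prior argument for location problems (Girshick and Savage, 1951), and jittering of counts (Carter, 2002).

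## 4 Nonlinear updates with subgroup summaries

Let $\hat\psi=-\hat H^{-1}\nabla_\theta\ell(\hat\theta_{\rm init};\cdot)$, where $\hat H$ is the source empirical Hessian. Let $\hat P_g$ be the empirical law of $Z$ in source subgroup $g$. Let $\hat\beta_g$ be the least-squares coefficient matrix of $\hat\psi$ on $\xi$ in that subgroup. In this notation,
$$\hat\theta_{\rm SAGE}(\gamma)=\hat\theta_{\rm init}-\gamma\sum_g\hat\beta_g^\top\Delta_g .$$
Estimators are defined arbitrarily on the vanishing event that one of these quantities is undefined.

A jump in one subgroup lowers the proportions of all the others, so we first recenter. Let $\hat\lambda_g$ be $K\hat E_sA_g$ clipped to $[1/\Lambda,\Lambda]$. For a center $\mu$, put
$$Y_g=\Delta_{g,0}/\hat\lambda_g,\qquad \Delta_g^\mu=\Delta_g-\mu\hat\lambda_g\hat P_g\xi=(V_g,S_g)\in\mathbb R\times\mathbb R^d .$$
If one jump $(w,z)$ dominates subgroup $g$, then $V_g\approx w$ and $S_g/V_g\approx z$. Algorithm 1 evaluates, at this point, the part of $\hat\psi$ that SAGE leaves uncorrected. Below, $z_u$ denotes a standard normal quantile.

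> **Algorithm 1: SAGE with decoding**
>
> 1. Take $\mu=\operatorname{median}_gY_g$ and compute $(V_g,S_g)$.
> 2. Set $\hat v=K\operatorname{median}_g(V_g^2/\hat\lambda_g)/z_{3/4}^2$ and $\hat a=\max(\hat v-1/n_t,\,1/n_s)$.
> 3. Set $\hat\gamma=\hat a/(\hat a+1/n_t)$ and $h=K^{-1/4}(\hat a+1/n_t)^{1/2}$.
> 4. If $V_g>h$, let $\hat Z_g$ be the projection of $S_g/V_g$ onto $\mathcal Z$.
> 5. With $\chi(x)=\min\{(x-1)_+,1\}$, return
> $$\hat\theta_{\rm dec}=\hat\theta_{\rm SAGE}(\hat\gamma)-\sum_{g:V_g>h}\chi(V_g/h)\,V_g\big\{\hat\psi(\hat Z_g)-\hat\gamma\hat\beta_g^\top(1,\hat Z_g^\top)^\top\big\}.$$

Section 4.4 analyzes this estimator. We first determine what is possible at each fixed $K$.

### 4.1 Linear adjustments do not remove jumps

Consider estimators $\hat\theta_{\rm init}+L_m\Delta$, where the matrix $L_m$ converges in probability to a deterministic limit. This is the class in which Zhang and Rothenhäusler (2026) prove SAGE optimal.

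**Proposition 1.** *Under (1) and (A1)–(A3), every such estimator satisfies*
$$\mathcal R\ge c\Big(a+\int w^2\,\nu(dw)\Big).$$
*If $\bar\nu(x)=x^{-\alpha}$ with $1<\alpha<2$, coordinate $j$ of its limiting error is the sum of a Gaussian variable and an independent $\alpha$-stable variable. The scale of the latter is bounded below uniformly in $K$ and $L_m$.*

The second statement shows that the failure affects typical errors as well as their second moment.

### 4.2 A debiased decoder removes the largest jump in each subgroup

The jump variance in Proposition 1 equals $\int2x\bar\nu(x)\,dx$. We will replace it by
$$J_K=\int_0^\infty2x\,\bar\nu(x)\min\{1,\bar\nu(x)/K\}\,dx. \tag{3}$$
Under (1), $J_K$ is finite, because $\bar\nu$ is integrable and $x\bar\nu(x)$ is bounded on $[1,\infty)$. It tends to zero as $K\to\infty$.

When most subgroups contain several comparable jumps, a decoding error can have a mean as large as its standard deviation. These means add up over $K$ subgroups and must be removed. The key fact is that the law of the count differences determines them. In the limit, if $V_g$ has characteristic function $\exp\{\lambda_gq(t)\}$, then $\omega^\top\Delta_g^\mu$ has characteristic function $\exp\{\lambda_gP_gq(t\omega^\top\xi)\}$. The counts let us estimate $q$, and the source lets us estimate $P_g$.

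To use this fact, we express decoding through one-dimensional projections. Let $\Omega=\{\omega:|\omega^\top\xi|\le1\text{ on }\mathcal Z\}$. Lemma 2 in Appendix B constructs a finite vector-valued signed measure $\hat\Gamma$ with
$$\hat\psi(z)=\int_\Omega|\omega^\top\xi|\,\hat\Gamma(d\omega).$$
Substituting $w\xi$ for $\xi$ gives $w\hat\psi(z)$ for every $w>0$. Applying this representation to a summary difference therefore decodes a single jump.

Define the smoothed absolute value
$$|x|_h=\frac2\pi\int_0^{1/h}\frac{1-\cos tx}{t^2}\,dt,\qquad\text{so that}\quad 0\le|x|-|x|_h\le4h/\pi, \tag{4}$$
with $|x|_0=|x|$. Write $m_g(\omega)=P_g|\omega^\top\xi|$. For a center $\mu$, a width $h$ and a function $q$, put
$$F_g(\omega)=|\omega^\top\Delta_g^\mu|_h-m_g(\omega)|V_g|_h,$$
$$b_g(\omega;q)=\frac2\pi\operatorname{Re}\int_0^{1/h}\Big[1-e^{\lambda_gP_gq(t\omega^\top\xi)}-m_g(\omega)\big(1-e^{\lambda_gq(t)}\big)\Big]\frac{dt}{t^2}. \tag{5}$$
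At the true $q$, (5) is the limiting mean of $F_g(\omega)$. Let $\hat F_g$ and $\hat b_g$ be the versions computed with $\hat P_g$ and $\hat\lambda_g$.

> **Algorithm 2: Debiased decoder**
>
> Set $\varepsilon=1/(300\Lambda^5)$ and $K_0=12/\varepsilon$. If $K<K_0$, take $\mu=\min_gY_g$, $h=0$ and $\hat b=0$, and go to step 4. Otherwise split the subgroups into two halves and perform steps 1–3 for each half $\mathcal J$.
>
> 1. Order the $n$ values $Y_g$ in the *other* half and put $n_0=\lceil\varepsilon n\rceil$. For $g\in\mathcal J$, use $\mu=Y_{(n_0)}$ and $h=(Y_{(n+1-n_0)}-Y_{(n_0)})/\varepsilon$.
> 2. Split $\mathcal J$ into five nearly equal parts. In part $i$, let $\hat\varphi_i(t)$ be the average of $e^{\mathrm itV_g}$ and $G_i(z)$ the average of $e^{\hat\lambda_gz}$. Project $\hat\varphi_i(t)$ onto the disc $|u-1|\le1/(8\Lambda^2)$. Apply the branch of $G_i^{-1}$ with $G_i^{-1}(1)=0$, and call the result $\hat q_i(t)$.
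> 3. Take the coordinatewise median over $i$ of $\sum_{g\in\mathcal J}\int\hat b_g(\omega;\hat q_i)\,\hat\Gamma(d\omega)$. Let $\hat b$ be the sum of the medians from the two halves.
> 4. Return
> $$\hat\theta_{\rm deb}=\hat\theta_{\rm init}-\sum_g\Big\{\Delta_{g,0}\,\hat P_g\hat\psi+\int\hat F_g\,d\hat\Gamma\Big\}+\hat b .$$

When all $\hat\lambda_g=1$, the inverse in step 2 is the logarithm. The algorithm uses none of $m,r_m,\sigma,\nu$.

**Theorem 1 (Risk of the debiased decoder).** *Assume (A1) and (A2). For every $K\ge2$, every weight law satisfying (1), and all $c_s,c_t>0$,*
$$\mathcal R(\hat\theta_{\rm deb})\le C\,(a+c_t+J_K).$$

In particular, two subgroups already give finite asymptotic excess risk under infinite-variance shift. The proof is in Appendix A.3.

### 4.3 The bound is optimal among all estimators

Let $\Pi$ be the $L^2(P)$ projection onto functions that are affine within each subgroup. Define
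$$\Sigma_K=a\operatorname{Var}_P(\psi-\Pi\psi)+\frac{ac_t}{v}\operatorname{Var}_P(\Pi\psi).$$
This is the limiting covariance of SAGE at its optimal step-size $\gamma^*=a/v$ when there are no jumps.

**Theorem 2 (Minimax lower bound).** *Assume (1) and (A1)–(A3). Every estimator, including one that depends on $P$ and the weight law, satisfies*
$$\mathcal R_T(\hat\theta)\ge\inf_\delta E\min\big\{\|M_s(\psi)-\delta(M(\Xi-P\Xi))\|_H^2,\ T\big\} \tag{6}$$
*for all $T$, where $\delta$ ranges over measurable functions. Consequently, with $\mathcal G_K\sim N(0,\Sigma_K)$,*
$$\mathcal R(\hat\theta)\ge c\,(a+J_K)\qquad\text{and}\qquad\mathcal R_T(\hat\theta)\ge E\min\{\|\mathcal G_K\|_H^2,T\}. \tag{7}$$

The proof is in Appendix A.4. Combining the two theorems gives our main conclusion.

**Corollary 1 (The value of $K$ subgroup summaries).** *Assume (1), (A1)–(A3), $K\ge2$ and $c_t\le a+J_K$. The last condition holds, for example, when $n_t\ge n_s$. Then*
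$$c\,(a+J_K)\le\inf_{\hat\theta}\mathcal R(\hat\theta)\le\mathcal R(\hat\theta_{\rm deb})\le C\,(a+J_K).$$

Not knowing the shift law therefore costs at most a constant factor in this regime.

### 4.4 With many subgroups, decoding gives efficiency and confidence intervals

Corollary 1 is uniform over shift laws. If the shift law is held fixed as $K$ grows, debiasing is unnecessary and the exact constant can be attained. Let $\hat f(D)=\hat\beta_A^\top\xi$ and
$$\hat\Sigma=\hat a\,\widehat{\operatorname{Var}}_s(\hat\psi-\hat\gamma\hat f)+\frac{\hat\gamma^2}{n_t}\widehat{\operatorname{Var}}_s(\hat f).$$

**Theorem 3 (Jumps have no first-order cost).** *Assume (1), (A1) and (A2), and fix $\sigma,\nu,c_s,c_t$. For each $K$, along every admissible sequence, $r_m(\hat\theta_{\rm dec}-\theta_t)$ converges in distribution to a variable $\mathcal E_K$. As $K\to\infty$:*

1. *$\mathcal E_K=\mathcal G_K+o_p(1)$, where $\mathcal G_K\sim N(0,\Sigma_K)$.*
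2. *If $\operatorname{Var}_P\psi_i>0$, the interval $\hat\theta_{{\rm dec},i}\pm z_{1-u/2}\hat\Sigma_{ii}^{1/2}$ has asymptotic coverage $1-u$ for $\theta_{t,i}$. The limit is taken first in $m$ and then in $K$.*
3. *If (A3) also holds, then $\mathcal R_T(\hat\theta_{\rm dec})-\inf_{\hat\theta}\mathcal R_T(\hat\theta)\to0$ for every $T$.*

This theorem places no restriction on the relative size of $c_t$. Its proof is in Appendix A.5.

## 5 Examples

Throughout this section, assume the conditions of Corollary 1.

**Finite-variance weights.** Here $\nu=0$. SAGE at $\gamma^*$ attains the second bound in (7), so nonlinear corrections cannot improve its worst-case risk.

**Dense shift with spikes.** Start with finite-variance weights, add $w\sqrt m$ to each with probability $k/m$, and rescale to mean one. Then $r_m=\sqrt m$ and $\nu=k\delta_w$, so $J_K=kw^2\min(1,k/K)$. Decoding helps once there are more subgroups than spikes.

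**Power-law weights.** Suppose that $\Pr(W>x)$ is asymptotic to a multiple of $x^{-\alpha}$, with $1<\alpha<2$. For a suitable $r_m\propto m^{1-1/\alpha}$, we have $\sigma=0$ and $\bar\nu(x)=x^{-\alpha}$. Splitting (3) at $x=K^{-1/\alpha}$ gives
$$J_K=\frac{\alpha}{(\alpha-1)(2-\alpha)}\,K^{1-2/\alpha}.$$
If $c_s,c_t\le K^{1-2/\alpha}$, the minimax risk is of order $K^{1-2/\alpha}$, with constants depending on $\alpha$.

The orders of the risks are as follows.

| Weights | Best linear adjustment | Best estimator |
|---|---|---|
| Finite variance | $a$ | $a$ |
| About $k$ spikes of size $w$ | $a+kw^2$ | $a+kw^2\min(1,k/K)$ |
| Tail index $\alpha\in(1,2)$ | $\infty$ | $a+K^{1-2/\alpha}$ |

## 6 Discussion

Subgroup summaries have two uses under random shift. They serve as regression controls for the dense part of the shift, and they locate its concentrated part. Under our conditions, the first use reduces risk by at most a constant factor, while the gain from the second is unbounded.

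The results have several limitations.

- They take $m\to\infty$ with $K$ fixed, and do not say how quickly $K$ may grow with the sample sizes.
- Decoding needs the means of all coordinates of $(X,y)$.
- The fixed-$K$ bounds need not match when $c_t$ is much larger than $a+J_K$.
- The lower bound is a worst case over cells. If the cells had a known geometry, the source alone might reveal some jumps.
- The constants in Algorithm 2 are large and were chosen for the proof. Algorithm 1 is the natural candidate for practice, but we have not evaluated it empirically. Jumps can produce curved QQ plots, but we do not claim that they explain any particular dataset.

# Appendix

## A Details of main results

### A.1 Notation

Write $M_g(f)=M(A_gf)$ and $M_g^\mu(f)=M_g(f)-\mu\lambda_gP_gf$. The $M_g$ are independent and centered, and
$$Ee^{iM_g(f)}=e^{\pi_gP_g\kappa(f)},\qquad\kappa(t)=-\frac{vt^2}2+\int(e^{itw}-1-itw)\,\nu(dw). \tag{8}$$

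By Lemma 1, the vectors $r_m\Delta_g$ converge jointly to $M_g^{M(1)/K}(\xi)$. Both algorithms choose $\mu$ as a location-equivariant function of the $Y_g$, so the common term $M(1)/K$ cancels on recentering. When analyzing their limits, we may therefore take
$$Y_g=M_g(1)/\lambda_g,\qquad\Delta_g^\mu=M_g^\mu(\xi).$$
The terms that use the uncentered $\Delta_g$ converge to $M(f-Pf)$ for functions with $Pf=0$, so they are also unaffected.

We keep the symbols $\mu,h,\hat\gamma,\hat\varphi_i,\hat q_i,\hat b$ for their scaled limits. Lemmas 2–4 are in Appendix B.

### A.2 Proof of Proposition 1

By Lemma 1, the scaled error converges to $M_s(\psi-f)+B_t(f)$, where $f$ is affine within subgroups and $Pf=0$. Its $j$th coordinate has second moment at least
$$\Big(a+\int w^2\nu(dw)\Big)P(\psi_j-f_j)^2.$$
If $\bar\nu(x)=x^{-\alpha}$, then $N(\psi_j-f_j)$ is stable, and the modulus of its characteristic function is $\exp\{-c_\alpha|t|^\alpha P|\psi_j-f_j|^\alpha\}$. Both claims follow from the bound $P|\psi_j-f_j|\ge c$ in Lemma 4(i). ∎

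### A.3 Proof of Theorem 1

**Step 1: the limiting error.** We first check that $\hat q_i$ is well defined. Let $\bar\lambda=G_i'(0)\ge1/\Lambda$. On the disc $|z|\le1/(4\Lambda)$, we have $|G_i'(z)-\bar\lambda|\le0.3\bar\lambda$. Hence
$$|G_i(z)-G_i(z')|\ge0.7\bar\lambda|z-z'|$$
there. By Rouché's theorem, the image contains the disc $|u-1|\le1/(8\Lambda^2)$. On this disc, $G_i^{-1}$ is analytic and $2\Lambda$-Lipschitz. In particular, $|\hat q_i|\le1$ and $\hat q_i(-t)=\overline{\hat q_i(t)}$.

The correction in Algorithm 2 is positively homogeneous of degree one in $\Delta$. It is also jointly continuous in $\Delta$, the $\hat\lambda_g$, the $\hat P_g$ (weakly) and $\hat\Gamma$ (in total variation). When $K\ge K_0$, this requires $h>0$, which holds almost surely in the limit. To see continuity of (5), note that $\hat q_i(t)$ is an imaginary multiple of $t$ plus $O(t^2)$, locally uniformly in these arguments. The real part of the integrand is thus bounded, and dominated convergence applies.

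By Lemmas 1 and 2 and the continuous mapping theorem, the scaled error converges along every admissible sequence to
$$B_t(\psi)+\sum_gU_g+\hat b,\qquad U_g=M_g(\psi-P_g\psi)-\int F_g\,d\Gamma,$$
where $\Gamma$ represents $\psi$. Put $\tau^2=(v+J_K)/K$. Since $E|B_t(\psi)|^2\le Cc_t$, it suffices to prove
$$E\Big|\sum_gU_g+\hat b\Big|^2\le CK\tau^2. \tag{9}$$

**Step 2: the largest jump cancels.** Lemma 3 gives a decomposition
$$M_g(f)=w_gf(Z_g)+\lambda_g\mu_0P_gf+R_g(f),\qquad w_g\ge0.$$
Let $\xi_g=(1,Z_g^\top)^\top$. By (4),
$$\big|F_g(\omega)-w_g\{|\omega^\top\xi_g|-m_g(\omega)\}\big|\le C\big(|R_g(\xi)|+|\mu-\mu_0|+h\big).$$
The $\Gamma$-integral of $w_g\{|\omega^\top\xi_g|-m_g(\omega)\}$ is exactly $w_g\{\psi(Z_g)-P_g\psi\}$. Therefore
$$|U_g|\le C\big(R_g^*+|\mu-\mu_0|+h\big), \tag{10}$$
where $R_g^*=|R_g(\xi)|+|R_g(\psi-P_g\psi)|$ satisfies $E(R_g^*)^2\le C\tau^2$.

Suppose that $K<K_0$. Since $Y_g-\mu_0=(w_g+R_g(1))/\lambda_g$,
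$$\big|\min_gY_g-\mu_0\big|\le\Lambda\big\{\min(w_1,w_2)+\max_g|R_g(1)|\big\}.$$
The right side has second moment at most $CK\tau^2$ by Lemma 3. Then (10) bounds the left side of (9) by $CK^3\tau^2\le CK_0^2K\tau^2$, as required.

From now on, let $K\ge K_0$. By the triangle inequality, it suffices to treat one half $\mathcal J$. Call the other half the *pilot*.

**Step 3: the pilot.** Put $s=\tau+|\mu-\mu_0|+h$. Lemma 3 implies $\Pr(|Y_g-\mu_0|>x)\le C\tau/x$. If either pilot order statistic is farther than $x$ from $\mu_0$, then so are at least $n_0$ pilot values. This has probability at most
$$\binom n{n_0}(C\tau/x)^{n_0}\le(eC\tau/(\varepsilon x))^{n_0}.$$
Since $n_0\ge5$, it follows that $Es^4\le C\tau^4$.

Define $q(t)=\kappa(t)/K-i\mu t$ and $\eta(t)=\min\{1,(s|t|)^{3/4}\}$. By Lemma 3, $|q(t)|\le C\eta(t)$ when $s|t|\le1$. As $\operatorname{Re}q\le0$,
$$|1-e^{\lambda_gq(t)}|\le C\eta(t)\quad\text{for all }t. \tag{11}$$

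Call the pilot *good* if the average of the laws of its $Y_g$ gives mass at most $6\varepsilon$ to the complement of $[\mu,\mu+\varepsilon h]$. Apply Hoeffding's inequality at the $3\varepsilon$ and $1-3\varepsilon$ quantiles of this continuous average law. Since $n_0\le2\varepsilon n$, the pilot is bad with probability at most $2e^{-2n\varepsilon^2}$.

For a good pilot, the law of some $Y_g$ gives that complement mass at most $6\varepsilon$. For this $g$ and $|t|\le1/h$,
$$|1-e^{\lambda_gq(t)}|\le12\varepsilon+\Lambda\varepsilon\le13\Lambda\varepsilon .$$
Since $q$ is continuous and $q(0)=0$, this gives $|q(t)|\le26\Lambda^2\varepsilon\le1/(4\Lambda)$. Hence $|G_i(q(t))-1|\le34\Lambda^3\varepsilon\le1/(8\Lambda^2)$. Let $e_i(t)=\hat\varphi_i(t)-G_i(q(t))$. For a good pilot and $|t|\le1/h$, we conclude that
$$|q(t)|\le\min\{1,C\eta(t)\},\qquad|\hat q_i(t)-q(t)|\le2\Lambda|e_i(t)|. \tag{12}$$

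Until the last display of the proof, expectations are conditional on the pilot. The $U_g$, $g\in\mathcal J$, are then independent, with second moments at most $Cs^2$. By (4), (8) and Tonelli's theorem, $EF_g(\omega)=b_g(\omega;q)$. Thus $b=\sum_{g\in\mathcal J}\int b_g(\omega;q)\,\Gamma(d\omega)$ equals $-\sum_{g\in\mathcal J}EU_g$, and
$$E\Big|\sum_{g\in\mathcal J}U_g+b\Big|^2\le CKs^2,\qquad|b|\le CKs. \tag{13}$$

**Step 4: the empirical characteristic function.** We have $E\hat\varphi_i(t)=G_i(q(t))$. Since $E|e^{\mathrm itV_g}-1|^2\le2|1-e^{\lambda_gq(t)}|$, (11) gives
$$E|e_i(t)|^2\le C\eta(t)/K. \tag{14}$$

Let $\mathcal I_i=\int_0^\infty|e_i(t)|^2t^{-2}dt$. In the Hilbert space $L^2((0,\infty),t^{-2}dt)$, the squared distance between $e^{\mathrm itx}-1$ and $e^{\mathrm itx'}-1$ is $\pi|x-x'|$. Symmetrize with independent copies $V_g'$ and random signs, and apply Jensen's inequality to the signs. This gives
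$$E\mathcal I_i^{3/4}\le C\,E\Big(K^{-2}\sum_{g\in\mathcal J}|V_g-V_g'|\Big)^{3/4}\le Cs^{3/4}K^{-1/2}. \tag{15}$$
The last step uses subadditivity of $x^{3/4}$ and $E|V_g|^{3/4}\le Cs^{3/4}$, which follows from the tail bound on $Y_g$.

**Step 5: stability of the bias.** In (5), write $1-e^z=-z-(e^z-1-z)$. The terms linear in $q$ nearly cancel at low frequencies. Indeed, $\operatorname{Re}q$ is even, so for $|x|\le1$,
$$\int_0^{1/h}\operatorname{Re}q(tx)\frac{dt}{t^2}=|x|\int_0^{|x|/h}\operatorname{Re}q(t)\frac{dt}{t^2}.$$
These integrals converge for $q$, by the moment condition in (1), and for $\hat q_i$, by Step 1. The linear terms in (5) therefore sum to
$$\frac{2\lambda_g}\pi\int_0^{1/h}P_g\big[|\omega^\top\xi|\,1\{|\omega^\top\xi|\le ht\}\big]\operatorname{Re}q(t)\frac{dt}{t^2},$$
and the expectation in this expression is at most $ht$.

For $|z_1|,|z_2|\le\Lambda$, the values of $e^z-1-z$ at $z_1$ and $z_2$ differ by at most $C|z_1-z_2|(|z_2|+|z_1-z_2|)$.

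Now let $q_0=q$ if the pilot is good and $q_0=0$ otherwise, and put $\delta=|\hat q_i-q_0|$. The preceding bounds and (12) give
$$|b_g(\omega;\hat q_i)-b_g(\omega;q_0)|\le C\int_0^{1/h}\Big[ht\,\delta(t)+\eta(t)\big\{\delta(t)+P_g\delta(t|\omega^\top\xi|)\big\}+\delta(t)^2\Big]\frac{dt}{t^2}. \tag{16}$$
Here the term $\{P_g\delta(t|\omega^\top\xi|)\}^2$ has been absorbed into the last term, by Jensen's inequality and the same change of variables. Splitting the integral at $1/s$ also gives
$$\int_0^{1/h}\big\{ht\,\eta(t)^{1/2}+\eta(t)^{3/2}\big\}\frac{dt}{t^2}\le C\{h+h\log(s/h)+s\}\le Cs. \tag{17}$$

**Step 6: conclusion.** Let $\hat b^{(i)}$ be the $i$th of the five bias estimates.

For a good pilot, (12), (14) and (17) bound the expectation of the terms linear in $\delta$ in (16) by $Cs/\sqrt K$. The quadratic term is at most $C\mathcal I_i$. Summing over $g$, integrating against $|\Gamma|$ and using (15), we obtain
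$$E|\hat b^{(i)}-b|^{3/4}\le C(\sqrt K\,s)^{3/4}.$$

For a bad pilot, (11) gives $\delta\le2\Lambda|\hat\varphi_i-1|\le C(|e_i|+\eta)$. The linear terms in (16) then have expectation at most $Cs$, and the quadratic term is at most $C(\mathcal I_i+s)$. Together with (13), this gives $E|\hat b^{(i)}-b|^{3/4}\le C(Ks)^{3/4}$.

The five estimates are conditionally independent. Their median errs by more than $x$ in a coordinate only if three of them do. By Markov's inequality, its tail therefore decays as $x^{-9/4}$ on the same scale, which is enough for a second moment. So its conditional mean squared error is at most $CKs^2$ for a good pilot and $CK^2s^2$ for a bad one.

Combine this with (13) and average over the pilot. By the Cauchy–Schwarz inequality, the contribution of $\mathcal J$ to (9) is at most
$$CK\,Es^2+CK^2(Es^4)^{1/2}\Pr(\text{bad})^{1/2}\le CK\tau^2 .$$
This proves (9). ∎

### A.4 Proof of Theorem 2

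**Step 1: a family of targets.** Fix $k$. Divide the data space, up to a null set, into finitely many blocks $E_l$ with probabilities $p_l=P(E_l)>0$. Each block should lie in one subgroup and have diameter at most $1/k$. Let $f^E$ denote the blockwise $P$-average of $f$.

For a vector $u$ with $\sum_lu_l=0$, write $u(f)=\sum_lu_lP[f\mid E_l]$. Choose integers $m_l=m(p_l+u_l/r_m)+O(1)$ that sum to $m$, and put
$$P_u=\sum_l(m_l/m)P(\cdot\mid E_l).$$
Since $r_m/m\to0$, we have $r_m(P_uf-Pf)\to u(f)$. Expanding the first-order condition gives $r_m\{\theta(P_u)-\theta(P)\}\to u(\psi)$.

**Step 2: hiding the cells.** Let $n_*=mn_s^2$. Cut $E_l$ into $m_ln_*$ pieces of equal probability, and deal them uniformly at random to $m_l$ cells, with $n_*$ pieces per cell. Every cell has $P_u$-probability $1/m$.

A source draw selects a cell in proportion to its weight, then one of its pieces uniformly, and then a point in that piece. Except with probability $n_s^2/n_*$, no piece is selected twice. In that case, averaged over the dealing, the selected pieces form a uniform sample without replacement within each block.

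Hence, up to total variation $2/m$, the source sample can be generated as follows. Draw blocks independently with probabilities $p_l^W$, the share of total weight held by the cells of $E_l$, and then draw points from $P(\cdot\mid E_l)$. The last stage does not depend on $u$. We may thus treat any estimator as a randomized function of the source block counts and the target summaries.

**Step 3: convergence in total variation.** Add independent uniform noise on $(-1/2,1/2)$ to the free coordinates of both count vectors. Rounding reverses this operation, so no information is lost. We claim that, for each $u$, the centered and scaled observations converge in total variation to the independent pair
$$X_s=u+\big(M_s(1_{E_l}-p_l)\big)_l,\qquad X_t=u(\Xi)+B_t(\Xi-P\Xi).$$
We use one elementary fact: adding an independent nondegenerate Gaussian turns weak convergence into convergence in total variation. This follows from Scheffé's lemma, since the densities converge pointwise.

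For the source, condition on the weights. By the multinomial local limit theorem, the scaled and jittered counts are close in total variation to a Gaussian with mean $r_m(p^W-p)$ and covariance $c_s(\operatorname{diag}p-pp^\top)$. This mean converges weakly by the calculation in the proof of Lemma 1, because block indicators are constant on cells. The claim for $X_s$ follows.

For the target, the same local limit theorem handles the counts. Condition on them. By (A3), for large $m$, each draw in subgroup $g$ comes with probability $c_0/2$ from a fixed uniform law on a ball. Replace these uniform draws by their mean. The resulting sum obeys the ordinary central limit theorem. Conditionally on everything else, the scaled sum of the centered uniform draws approaches a fixed nondegenerate Gaussian in total variation, by the local limit theorem for bounded densities. So the subgroup sums are conditionally asymptotically Gaussian in total variation, with means that are asymptotically affine in the scaled counts. This proves the claim for $X_t$.

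**Step 4: a flat prior.** Define
$$\Delta^{(k)}=X_s(\Xi)-X_t=M_s(\Xi^E-P\Xi)-B_t(\Xi-P\Xi).$$
Every estimator of $u(\psi)$ can be written as $X_s(\psi)-\delta(X_s,\Delta^{(k)})$. Its error is $M_s(\psi^E)-\delta(X_s,\Delta^{(k)})$.

Let $u$ be uniform on a ball in the hyperplane $\sum_lu_l=0$. As the radius grows, any fixed translation of this prior has vanishing total variation distance from it. Thus $X_s$ becomes independent of the noise, in total variation. For a large enough ball, the Bayes risk is therefore at least $\varrho_k-1/k$, where
$$\varrho_k=\inf_\delta E\min\{\|M_s(\psi^E)-\delta(\Delta^{(k)})\|_H^2,T\}.$$
By Steps 2 and 3 and dominated convergence, for all large $m$, some $u$ in the ball and some dealing give risk at least $\varrho_k-2/k$. For large $m$, all these targets also satisfy $\|dP_u/dP-1\|_\infty\le1/k$.

As $k\to\infty$, $M_s(\psi^E)\to M_s(\psi)$ and $M_s(\Xi^E)\to M_s(\Xi)$ in probability. By (A1), $B_t(\Xi-P\Xi)$ is nondegenerate on the hyperplane where the count coordinates sum to zero. Conditionally on $M_s$, the laws of $\Delta^{(k)}$ and $M(\Xi-P\Xi)$ are thus close in total variation, with probability tending to one. The truncated loss is bounded and Lipschitz, so $\liminf_k\varrho_k$ is at least the right side of (6).

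Finally, let $k=k(m)\to\infty$ slowly enough. The chosen cells have vanishing diameter, so (2) holds for continuous functions, and then for all bounded functions by $L^2$ approximation. The resulting sequence is admissible, which proves (6).

**Step 5: evaluating the bound.** Giving $\delta$ more information can only lower the right side of (6). First reveal all jumps and $(B_s-B_t)(\Xi)$. The conditional law of $M_s(\psi)$ is then Gaussian with covariance $\Sigma_K$. By Anderson's (1955) inequality, translating a centered Gaussian cannot increase the probability of a symmetric convex set. This gives the second bound in (7).

For the first bound, order the jumps in each subgroup as $w_{(1)}\ge w_{(2)}\ge\cdots$, breaking ties at random. Given the sizes, their locations $Z_{(i)}$ are i.i.d. from $P_g$. Let $\mathcal F$ be generated by:

- $B_t$ and $B_s(\Xi)$;
- the sizes and subgroup labels of all jumps;
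- the pair sums $w_{(2i-1)}Z_{(2i-1)}+w_{(2i)}Z_{(2i)}$, and the location of any unpaired last jump.

For bounded $f$,
$$N(A_gf)=N(A_g)P_gf+\sum_iw_{(i)}\{f(Z_{(i)})-P_gf\},$$
where the series converges in $L^2$ given the sizes. Hence $M(\Xi-P\Xi)$ is $\mathcal F$-measurable.

For a square-integrable law, the minimum over locations of the truncated quadratic risk increases, as $T\to\infty$, to the untruncated minimum. Indeed, a bounded sequence of minimizers is handled by Fatou's lemma, and an unbounded one would have unbounded risk. Monotone convergence now gives
$$\mathcal R(\hat\theta)\ge c\,E\operatorname{Var}(M_s(\psi_j)\mid\mathcal F).$$

Given $\mathcal F$, the pairs and $B_s$ are independent, so their conditional variances add. By Lemma 4,
$$E\operatorname{Var}(M_s(\psi_j)\mid\mathcal F)\ge ca+c\sum_gE\sum_{i\ge1}w_{(2i)}^2\ge ca+\frac c2\sum_gE\sum_{i\ge2}w_{(i)}^2 .$$
The number $n_g(x)$ of jumps above $x$ in subgroup $g$ is Poisson with mean $y=\pi_g\bar\nu(x)$. We have
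$$\sum_{i\ge2}w_{(i)}^2=\int_0^\infty2x\,(n_g(x)-1)_+\,dx,\qquad E(n_g(x)-1)_+=y-1+e^{-y}\ge\tfrac13\min(y,y^2).$$
Summing over $g$ gives at least $J_K/(3\Lambda)$. This proves the first bound in (7). ∎

### A.5 Proof of Theorem 3

In this proof, constants may depend on $\sigma,\nu,c_s,c_t$. For $f\in\{\psi,\Pi\psi\}$, let $f_g$ be its restriction to subgroup $g$, regarded as a function on $\mathcal Z$. By (A1) and (A2), these functions are bounded and Lipschitz, uniformly in $g$ and $K$. Also $Pf=0$. Define
$$\Phi_g^f(x_0,x)=\chi(x_0/h)\,x_0\,f_g(\operatorname{proj}_{\mathcal Z}(x/x_0)),$$
with value zero when $x_0\le h$. This map is Lipschitz uniformly in $h$. To see this, note that the radial derivative of $f_g\circ\operatorname{proj}_{\mathcal Z}$ vanishes outside $\mathcal Z$, and that $\chi(x_0/h)$ varies only where $x_0\le2h$.

By Lemma 1 and continuous mapping, the limiting error is
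$$\mathcal E_K=B_s(\psi)-\hat\gamma(B_s-B_t)(\Pi\psi)+\mathcal D(\psi)-\hat\gamma\,\mathcal D(\Pi\psi), \tag{18}$$
where $\mathcal D(f)=N(f)-\sum_g\Phi_g^f(M_g^\mu(\xi))$.

**The tuning parameters.** Splitting the jumps at any fixed $x>0$ gives, for $|f|\le1$,
$$E|N(A_gf)|\le\Big(\frac\Lambda K\int_{w\le x}w^2\nu(dw)\Big)^{1/2}+\frac{2\Lambda}K\int_{w>x}w\,\nu(dw).$$
Since $x$ is arbitrary, the left side is $o(K^{-1/2})$ uniformly in $g$. Thus $E|M_g(\xi)|\le CK^{-1/2}$, and the independent variables $(K/\lambda_g)^{1/2}M_g(1)$ converge to $N(0,v)$ uniformly in $g$.

The law of large numbers for their empirical distribution functions gives $\sqrt K\mu\to0$ in probability. It also shows that the scaled limits of $\hat v$ and $\hat a$ tend to $v$ and $a$. Hence $\hat\gamma\to\gamma^*$ and $K^{1/4}h\to\sqrt v$. Put $x_K=K^{-1/4}\sqrt v/8$. With probability tending to one,
$$4x_K\le h\le16x_K,\qquad\Lambda|\mu|\le x_K.$$

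**Subgroups without a visible jump.** Call a jump *visible* if it exceeds $x_K$. Since $x^2\bar\nu(x)\to0$ as $x\to0$, the expected number of visible jumps is $o(\sqrt K)$. With probability tending to one, no two of them share a subgroup.

Let $X_g$ be the Gaussian part of $M_g(1)$ plus its compensated invisible jumps. Its variance is at most $C/K$. Bennett's inequality gives
$$\Pr(X_g>3x_K)\le\{e\operatorname{Var}X_g/(3x_K^2)\}^3=O(K^{-3/2}).$$
If subgroup $g$ has no visible jump, then $M_g(1)\le X_g$. By a union bound, with probability tending to one, all such subgroups have $V_g\le h$ and receive no decoding correction.

**Subgroups with a visible jump.** We use the Mecke formula (Last and Penrose, 2018, Theorem 4.1). It says that the expected sum of a function over the points of a Poisson process is the intensity integral of its expectation with that point added. It gives
$$E\sum_{\text{visible }(w,D)}|M_A(\xi)-w\,\xi(D)|\le\bar\nu(x_K)\max_gE|M_g(\xi)|=o(1).$$
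The number of visible jumps times $|\mu|$ is also $o_p(1)$. Since $\Phi_g^f$ is uniformly Lipschitz and $\Phi_A^f(w\xi(D))=\chi(w/h)wf(D)$,
$$\sum_g\Phi_g^f(M_g^\mu(\xi))=\sum_{(w,D)}\chi(w/h)\,wf(D)+o_p(1).$$

Let $N^{\le x}(f)$ be the compensated sum over jumps of size at most $x$. Because $Pf=0$, the remaining jumps need no compensation. Since $\chi(w/h)=\int_1^21\{w>uh\}\,du$,
$$\mathcal D(f)=\int_1^2N^{\le uh}(f)\,du+o_p(1).$$
The process $x\mapsto N^{\le x}(f)$ is a martingale. Doob's inequality gives
$$E\sup_{x\le32x_K}|N^{\le x}(f)|^2\le C\int_{w\le32x_K}w^2\nu(dw)\to0.$$
Hence $\mathcal D(f)=o_p(1)$.

**Conclusion.** By (18), part 1 holds with $\mathcal G_K=B_s(\psi)-\gamma^*(B_s-B_t)(\Pi\psi)$, which has covariance $\Sigma_K$.

Jointly with the scaled error, $r_m^2\hat\Sigma$ converges in distribution, and its limit is $\Sigma_K+o_p(1)$ as $K\to\infty$. Moreover, $\Sigma_K\succeq(ac_t/v)\operatorname{Var}_P\psi$. Slutsky's lemma and the portmanteau theorem give part 2.

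Part 1 also gives $\mathcal R_T(\hat\theta_{\rm dec})=E\min\{\|\mathcal G_K\|_H^2,T\}+o(1)$. Together with (7), this proves part 3. ∎

## B Proofs of supporting results

### B.1 Proof of Lemma 1

The convergence in (1) is locally uniform and its limit never vanishes. On each compact interval, the left side therefore eventually has a continuous logarithm $\kappa_m$, which converges uniformly to the exponent $\kappa_W$ in (1). The characteristic function of $r_m(W_j-1)/m$ is $e^{\kappa_m/m}$.

For scalar $f$, let $\bar f_j=P_t[f\mid I_j]-P_tf$. These values sum to zero, so
$$r_m(P_sf-P_tf)=\frac1{\bar W}\cdot\frac{r_m}m\sum_j(W_j-1)\bar f_j .$$
We have $\bar W\to1$ in probability. The second factor has characteristic function $\exp\{m^{-1}\sum_j\kappa_m(t\bar f_j)\}$. By admissibility, this tends to $\exp\{P\kappa_W(t(f-Pf))\}$.

Applying this to $f$ and $f^2$ shows that $\operatorname{Var}_{P_s}f\to\operatorname{Var}_Pf$ in probability. Conditionally on the weights, the Lindeberg theorem then adds an independent Gaussian term with variance $c_s\operatorname{Var}_Pf$. The same theorem handles the target, and the Cramér–Wold device gives the vector statement. The argument is unchanged if $f$ is replaced by deterministic functions converging uniformly to $f$.

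By a finite-net argument, the source empirical risk and the target risk converge uniformly to the risk under $P$, as do their Hessians. So $\hat\theta_{\rm init}$ and $\theta_t$ both tend to $\theta(P)$. The first-order conditions give
$$0=(\hat E_s-P_t)\nabla_\theta\ell(\theta_t;\cdot)+\{H+o_p(1)\}(\hat\theta_{\rm init}-\theta_t).$$
Since $\nabla_\theta\ell(\theta_t;\cdot)\to\nabla_\theta\ell(\theta(P);\cdot)$ uniformly, the expansion follows. ∎

### B.2 Ridge representation

**Lemma 2.** *Fix a bounded open neighborhood of $\mathcal Z$. There is a linear map $f\mapsto\Gamma_f$, from functions with bounded continuous derivatives up to order $d+3$ on this neighborhood to finite signed measures on $\Omega$, such that*
$$f(z)=\int|\omega^\top\xi|\,\Gamma_f(d\omega)\ \text{ on }\mathcal Z,\qquad\|\Gamma_f\|_{\rm TV}\le C\|f\|_{C^{d+3}}.$$
*Consequently, $\hat\Gamma=\Gamma_{\hat\psi}$ converges in probability to $\Gamma=\Gamma_\psi$ in total variation.*

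*Proof.* Multiply $f$ by a fixed smooth cutoff that equals one on $\mathcal Z$. The Fourier transform $\tilde f$ of the product satisfies $\int(1+|\zeta|^2)|\tilde f(\zeta)|\,d\zeta\le C\|f\|_{C^{d+3}}$.

Let $R$ be the radius of $\mathcal Z$. Each Fourier mode has the form $\phi(e^\top z)$ for a unit vector $e$. On $[-R,R]$,
$$\phi(x)=\tfrac12\int_{-R}^R|x-y|\,\phi''(y)\,dy+\text{an affine function}.$$
The affine coefficients and $\|\phi''\|_\infty$ are $O(1+|\zeta|^2)$. Affine functions on $\mathcal Z$ are linear combinations of $|1|$ and the functions $|R+z_i|$. Rescale each ridge into $\Omega$, integrate over $\zeta$, and take real parts.

The last claim follows because $\hat\psi\to\psi$ in $C^{d+3}$ in probability, by (A2) and Lemma 1. ∎

### B.3 Removing the largest jump

**Lemma 3.** *Let $\tau^2=(v+J_K)/K$ and $\mu_0=-K^{-1}\int_{w>\tau}w\,\nu(dw)$. Let $(w_g,Z_g)$ be the largest jump above $\tau$ in subgroup $g$, with $w_g=0$ if there is none. Define $R_g$ by*
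$$M_g(f)=w_gf(Z_g)+\lambda_g\mu_0P_gf+R_g(f).$$
*Then*
$$ER_g(f)^2\le C\tau^2\|f\|_\infty^2,\qquad\Pr(w_g>x)\le\Lambda\tau/x,\qquad E\min(w_1,w_2)^2\le C\tau^2.$$
*Also, $|\kappa(t)/K-i\mu_0t|\le C(\tau|t|)^{3/4}$ whenever $\tau|t|\le1$.*

*Proof.* Put $Q=\bar\nu/K$. By (3), $\int2xQ\min(1,Q)\,dx\le\tau^2$. Monotonicity gives $x^2Q(x)\min\{1,Q(x)\}\le\tau^2$. Hence
$$Q(x)\le\tau/x\ \text{ for }x\ge\tau,\qquad\int_\tau^\infty2xQ^2\,dx\le\tau^2,\qquad\int_0^\tau2xQ\,dx\le2\tau^2. \tag{19}$$
The last bound uses $Q\le1+Q\min(1,Q)$.

For $x\ge\tau$, we have $\Pr(w_g>x)\le\lambda_gQ(x)$. Together with (19) and independence across subgroups, this gives the two claims about $w_g$.

The remainder $R_g(f)$ has two parts. The first consists of the Gaussian noise and the compensated jumps of size at most $\tau$. By (19), its variance is at most $3\Lambda\tau^2\|f\|_\infty^2$.

The second part is the sum over all jumps above $\tau$ except the largest. It vanishes if $Q(\tau)=0$. Otherwise, the number $n$ of jumps above $\tau$ is Poisson with mean $\lambda_gQ(\tau)\le\Lambda$. Given $n$, their sizes $x_1,\dots,x_n$ are i.i.d. with tail $Q(x)/Q(\tau)$. By the Cauchy–Schwarz inequality, the square of the sum of all sizes but the largest is at most $n\sum_{i<i'}\min(x_i,x_{i'})^2$. The expectation of this bound is
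$$E\Big[n\binom n2\Big]\Big(\tau^2+\frac1{Q(\tau)^2}\int_\tau^\infty2xQ^2\,dx\Big)\le C\tau^2,$$
because $E[n\binom n2]\le CQ(\tau)^2$.

Finally, using $|e^{iy}-1|\le2|y|^{3/4}$ and (19),
$$|\kappa(t)/K-i\mu_0t|\le\tfrac32\tau^2t^2+\frac2K\int_{w>\tau}|tw|^{3/4}\nu(dw)\le\tfrac32\tau^2t^2+8(\tau|t|)^{3/4}.$$
This gives the last claim. ∎

### B.4 A sum does not determine two locations

**Lemma 4.** *Assume (A3).*

*(i) If $f$ is affine within each subgroup, then $P|\psi_j-f|\ge c$.*

*(ii) If $Z,Z'$ are independent draws from $P_g$ and $w\ge w'>0$, then*
$$E\operatorname{Var}\{w\psi_j(Z)+w'\psi_j(Z')\mid wZ+w'Z'\}\ge c\,w'^2 .$$

*Proof.* Suppose that $F$ is smooth and $|F''|\ge c_1$ on an interval of length at least $\rho$. Then the average of $|F|$ over the interval is at least $c_1\rho^2/60$. To see this, rescale the interval to $[-1,1]$ and integrate $F$ against $\frac18\{(1-x^2)^2\}''$, which is bounded by one. Two integrations by parts give the bound. The same bound applies to $F$ minus any constant.

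(i) Apply this to $\psi_j-f$ on the chords in direction $e$ of the ball in (A3). Chords that meet the concentric ball of radius $\rho/2$ have length at least $\rho$, and they carry at least $2^{-d}$ of the uniform mass.

(ii) Write $P_g$ as a mixture in which the uniform law on the ball has weight $c_0$. Reveal whether both draws come from this component, which has probability $c_0^2$. Also reveal their coordinates orthogonal to $e$. This can only reduce the expected conditional variance.

When both draws are uniform, their conditional law is uniform on a segment
$$x\mapsto\big(Z+(w'/w)xe,\ Z'-xe\big).$$
Along this segment, $(w/w')\psi_j(Z)+\psi_j(Z')$ has second derivative of absolute value at least $c_1$, because $\partial_e^2\psi_j$ has constant sign on the ball. The range of $x$ has length at least $\rho$ whenever both draws lie in the ball of radius $\rho/2$, which has probability $4^{-d}$. The expected conditional variance is therefore at least $c_0^24^{-d}(c_1\rho^2/60)^2w'^2$. ∎

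## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6.

Breiman, L. (1993). Hinging hyperplanes for regression, classification, and function approximation. *IEEE Transactions on Information Theory*, 39.

Carter, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. *Annals of Statistics*, 30.

Charikar, M., Chen, K., and Farach-Colton, M. (2004). Finding frequent items in data streams. *Theoretical Computer Science*, 312.

Deville, J.-C., and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *Journal of the American Statistical Association*, 87.

Girshick, M. A., and Savage, L. J. (1951). Bayes and minimax estimates for quadratic loss functions. *Proceedings of the Second Berkeley Symposium*.

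Goodrich, M. T., and Mitzenmacher, M. (2011). Invertible Bloom lookup tables. *Allerton Conference on Communication, Control, and Computing*.

Gribonval, R., Cevher, V., and Davies, M. E. (2012). Compressible distributions for high-dimensional statistics. *IEEE Transactions on Information Theory*, 58.

Hainmueller, J. (2012). Entropy balancing for causal effects. *Political Analysis*, 20.

Hu, W., Wang, R., Li, W., and Miao, W. (2026). Semiparametric efficient fusion of individual data and summary statistics. arXiv:2210.00200.

Jeong, Y., and Rothenhäusler, D. (2025). Calibrated inference: statistical inference that accounts for both sampling uncertainty and distributional uncertainty. arXiv:2202.11886.

Jin, Y., and Rothenhäusler, D. (2026). Augmented inverse hybrid weighting: robust inference under deterministic and random distribution shifts. arXiv:2608.00701.

Klusowski, J. M., and Barron, A. R. (2018). Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. *IEEE Transactions on Information Theory*, 64.

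Last, G., and Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge University Press.

Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. *Scandinavian Journal of Statistics*, 36.

Nemirovsky, A. S., and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nickl, R., and Reiß, M. (2012). A Donsker theorem for Lévy measures. *Journal of Functional Analysis*, 263.

Rajput, B. S., and Rosiński, J. (1989). Spectral representations of infinitely divisible processes. *Probability Theory and Related Fields*, 82.

Sheng, Y., Sun, Y., and Huang, C.-Y. (2026). Transportable inference using target population summary statistics under covariate shift. arXiv:2603.02474.

Zhang, C.-H. (2005). Estimation of sums of random variables: examples and information bounds. *Annals of Statistics*, 33.

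Zhang, I., and Rothenhäusler, D. (2026). Summary-powered prediction under distribution shift. arXiv:2609.30908.
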